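# RANK ORDERING AND STEEP DESCENT WITH FEW EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank ordered pattern search method ranks $n+1$ points of $\mathbf R^n$ and infers a descent direction from the ranking. We ask how steep a direction can be guaranteed if the points may be placed anywhere, one at a time, and $k$ further points are allowed. Let $c(n,k)$ be the best cosine with the direction of steepest descent that a deterministic procedure can guarantee for every linear objective. We prove that $\frac12\ln n-\frac32\le c(n,0)^{-2}\le\frac12\ln n+1$. A regular simplex evaluated in parallel meets the right-hand bound, so sequential placement gains nothing asymptotically. For all $n\ge2$ and $k\ge0$ we show that $c(n,k)$ has the order $\min\{1,\sqrt{(k+1)/\ln n}\}$, and that two batches of evaluations attain this order. Any fixed cosine in $(0,1)$ therefore costs $n+\Theta(\log n)$ evaluations.

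**Key words.** direct search methods, pattern search, rank ordering, cosine measure, lower bounds

## 1. Introduction

In this paper we determine how much can be learned about the direction of steepest descent by ranking a nearly minimal number of objective values in the problem
$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x).$$

The question comes from the work of Lewis and Torczon [7], who give two ways to reduce the worst case cost of a pattern search iteration to $n+1$ evaluations. Their positive basis methods try $n+1$ steps fixed in advance. Their rank ordered methods evaluate $n$ points that form a simplex with the current iterate, identify the best and worst vertices, and then try one step chosen accordingly. They observe that the second approach gives up some parallelism. Their analysis shows that both approaches find a step whose cosine with $-\nabla f$ is bounded away from zero, but does not ask how large the cosine can be.

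Suppose that we give up parallelism altogether. We place each point knowing the complete ranking of its predecessors, and only at the end do we name a direction. How steep a direction do $n+1$ points then guarantee? How many more are needed for a guarantee independent of $n$?

For directions fixed in advance, the guaranteed cosine is the cosine measure [6]. Its largest value for a positive basis of $n+1$ vectors is $1/n$ [8], and larger positive spanning sets are treated in [4]. For directions inferred from pairwise comparisons, $O(n\log(n/\varepsilon))$ comparisons give accuracy $\varepsilon$ deterministically [13, 16], and $\Omega(n\log(1/\varepsilon))$ are needed [13]. At fixed accuracy, hyperplane tessellations [12] reduce the count to a constant multiple of $n$. Rankings of random batches are studied in [10, 14], and rankings of a fixed frame in [9]. The closest of these works is that of Pan, Xia, and Chan [10], who determine the size of a random batch needed for gradient recovery up to logarithmic factors. Bounds of this kind do not distinguish $n+1$ evaluations from $2n$, which is the distinction that motivates [7].

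We show that with $n+1$ points the best cosine is $(1+o(1))\sqrt{2/\ln n}$. Thus the complete ranking is worth a great deal: for the same number of evaluations as a minimal positive basis, the guarantee improves from $1/n$ to about $\sqrt{2/\ln n}$. Sequential placement of these points, on the other hand, is worth almost nothing. With $k$ more points the squared cosine improves by a factor of order $k+1$, until it is of order one, and no deterministic procedure does better.

The constructions are short. The logarithm for the regular simplex is a relative of the harmonic number that gives the statistical dimension of the cone of monotone vectors [1], and our second batch uses a theorem of Kashin [5]. The main contribution is the proof that no sequential procedure can improve on them by more than the stated constants. Throughout, we count evaluations and do not charge for sorting.

**Notation.** Unmarked norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. We write $[P]$ for the indicator of a statement $P$, $\mathbf 1$ for a vector of ones, and $\operatorname{Lip}\varphi$ for the Lipschitz constant of $\varphi$. Inequalities between vectors are componentwise.

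## 2. Ranking procedures

On a small pattern a smooth objective is nearly linear, so we consider $f(x)=g^Tx$ with $g$ unknown. We return to nonlinear objectives in §2.3.

A *ranking procedure with $n+1+k$ points* is a deterministic rule that chooses $x_0,\dots,x_{n+k}\in\mathbf R^n$ in turn. After choosing $x_t$ it is told the order of $g^Tx_0,\dots,g^Tx_t$, including any ties. Finally it returns a unit vector $u$, and $-u$ is its search direction. We may assume that $x_0=0$. The procedure *has cosine $c$* if
$$g^Tu\ge c\|g\|\qquad\text{for every }g\in\mathbf R^n .$$
Let $c(n,k)$ be the supremum of these $c$ over all procedures.

A ranking is unaffected by increasing distortions of the values. We use this fact in the following form.

**PROPOSITION 2.1.** *Suppose a procedure with cosine $c>0$, run on $g$, chooses the points $x_t$ and returns $u$. If $h^Tx_t=\varphi(g^Tx_t)$ for all $t$, with $\varphi$ nondecreasing, then $h^Tu\ge c\|h\|$. In particular, the $x_t$ span $\mathbf R^n$.*

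*Proof.* For $\tau>0$ the vector $h+\tau g$ orders the points exactly as $g$ does, so it produces the same run. Let $\tau\to0$. If $h$ is orthogonal to all the $x_t$, the conclusion applies to both $h$ and $-h$, so $h=0$. □

### 2.1. Ranking a regular simplex

Let $N=n+1$ and identify $\mathbf R^n$ with the hyperplane $\mathbf 1^\perp\subset\mathbf R^N$. The unit vectors $e_1,\dots,e_N$, translated into this hyperplane, form a regular simplex. Ranking its vertices ranks the coordinates of $g$. Throughout §2 we relabel them so that $g_1\ge\dots\ge g_N$.

**PROPOSITION 2.2.** *Ranking a regular simplex gives a procedure with cosine $(1+\frac12\ln n)^{-1/2}$.*

*Proof.* Let $p_i=e_1+\dots+e_i-(i/N)\mathbf 1$. Then $\|p_i\|=\rho(i)$, where $\rho(x)=\sqrt{x(N-x)/N}$, and $g=\sum_{i=1}^n(g_i-g_{i+1})p_i$. For $w=\sum_{i=1}^n\rho(i)(e_i-e_{i+1})$, the triangle inequality gives
$$g^Tw=\sum_{i=1}^n(g_i-g_{i+1})\|p_i\|\ge\|g\|.$$
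Since $\rho'(x)^2=N/(4x(N-x))-1/N$,
$$\|w\|^2=\sum_{i=1}^N(\rho(i)-\rho(i-1))^2\le\frac{2n}N+\int_1^n\rho'(x)^2\,dx=1+\tfrac12\ln n.$$
Return $u=w/\|w\|$. □

The reflection steps of [7] cannot achieve this on a regular simplex. They have the form $\sum_{i<N}\alpha_i(e_N-e_i)$ with $\alpha_i\ge0$, and so have norm at least $\sum\alpha_i$. For $g=p_{\lfloor N/2\rfloor}$, their cosine with $-g$ is at most $1/\|g\|\le2/\sqrt n$.

### 2.2. A second batch of points

Kashin's theorem [5], in the form given in [11, Chapter 6], provides an absolute constant $c_0>0$ and, for every $j$, an orthogonal $j\times j$ matrix $W$ such that
$$\|z\|_1+\|Wz\|_1\ge c_0\sqrt j\,\|z\|\qquad\text{for all }z\in\mathbf R^j.$$

**PROPOSITION 2.3.** *For $k\ge1$, a regular simplex followed by one batch of at most $k$ points gives a procedure with cosine $\frac{c_0}6\min\{1,\sqrt{k/\log_2(n+1)}\}$.*

*Proof.* Let $K=\lfloor\log_2N\rfloor$. For $0\le l<K$ put $B_l=\{i\in\mathbf Z:2^{l-1}<i\le2^l\}$ and
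$$b_l=(2|B_l|)^{-1/2}\sum_{i\in B_l}(e_i-e_{N+1-i}).$$
These vectors are orthonormal. The numbers $\delta_i=(g_i-g_{N+1-i})/\sqrt2$, $i\le N/2$, are nonnegative and nonincreasing, so $g^Tb_l\ge|B_l|^{1/2}\delta_{2^l}\ge0$. If $g_*$ is a median of the coordinates of $g$, then
$$\|g\|^2\le\|g-g_*\mathbf 1\|^2\le2\sum_{i\le N/2}\delta_i^2\le2\sum_l2^l\delta_{2^l}^2\le4\sum_l(g^Tb_l)^2.$$

Let $j=\min\{k,K\}$. Divide the $b_l$ into $j$ groups of at most $D=\lceil K/j\rceil$ vectors, and let the columns of $U$ be the sums over the groups. Then $\|U\|\le\sqrt D$. The vector $z=U^Tg$ is nonnegative, and $\|z\|\ge\|g\|/2$.

The second batch consists of the columns of $UW^T$. Comparing them with $x_0=0$ reveals a vector $\epsilon\in\{-1,1\}^j$ with $\epsilon^TWz=\|Wz\|_1$. For $w=U(\mathbf 1+W^T\epsilon)$ we have
$$g^Tw=\|z\|_1+\|Wz\|_1\ge\tfrac12c_0\sqrt j\,\|g\|,\qquad\|w\|\le2\sqrt{jD}.$$
Since $D\le2K/j$, the direction of $w$ has the stated cosine. (If $w=0$, then $g=0$ and any output will do.) □

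For cosines near one we use the following consequence of the tessellation theorem of Plan and Vershynin [12]. For each $\varepsilon>0$ there is a $C_\varepsilon$ such that every $\mathbf R^j$ has at most $C_\varepsilon j$ linear functionals whose signs determine each unit vector to within distance $\varepsilon$.

**PROPOSITION 2.4.** *For fixed $c\in(0,1)$, a regular simplex followed by one batch of $O(\log n)$ points gives a procedure with cosine $c$.*

*Proof.* Fix a small $\varepsilon>0$. Write $g-g_*\mathbf 1=d^+-d^-$ as the difference of its positive and negative parts. Call the integers $\lceil(1+\varepsilon)^l\rceil$, $l\ge0$, *marks*. Let $\tilde d_i^+$ be the entry of $d^+$ at the first mark that is at least $i$, taking this entry to be zero if the mark exceeds $N$. Then $0\le\tilde d^+\le d^+$.

Every interval $[a/(1+\varepsilon),a]$, with $a$ a positive integer, contains a mark. Counting the entries above each level therefore gives $\|\tilde d^+\|^2\ge\|d^+\|^2/(1+\varepsilon)$, whence
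$$\|d^+-\tilde d^+\|^2\le\|d^+\|^2-\|\tilde d^+\|^2\le\varepsilon\|d^+\|^2.$$
Treat $d^-$ in the same way from the other end.

At least half of the coordinates satisfy $|g_i|\ge|g_*|$, so $\|g-g_*\mathbf 1\|^2\le3\|g\|^2$. Projecting on $\mathbf 1^\perp$, we find that $g$ is within $\sqrt{3\varepsilon}\,\|g\|$ of a subspace of dimension $O(\varepsilon^{-1}\log n)$ that depends only on the ranking. Apply the tessellation in this subspace, obtaining each sign by a comparison with $x_0$. The resulting cosine is at least $(1-\varepsilon)\sqrt{1-3\varepsilon}$. □

### 2.3. Use in a pattern search method

Propositions 2.2 and 2.3 use only weak inequalities between values. This allows us to pass to smooth objectives.

**PROPOSITION 2.5.** *Let $f$ be continuously differentiable near a compact set $\Omega$. Run the procedure of Proposition 2.2 or 2.3, with cosine $c$, on the values $f(x+\Delta x_t)$. Given $c'<c$ and $\eta>0$, there is a $\nu>0$ such that $\nabla f(x)^Tu\ge c'\|\nabla f(x)\|$ whenever $x\in\Omega$, $\|\nabla f(x)\|\ge\eta$, and $0<\Delta<\nu$.*

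*Proof.* Otherwise there are counterexamples with $\Delta\to0$. Pass to a subsequence along which $x\to\bar x$ and the rankings, and hence $u$, do not change. Dividing differences of values by $\Delta$ shows that $g=\nabla f(\bar x)\ne0$ satisfies all the weak inequalities in these rankings. Thus $g^Tu\ge c\|g\|$, a contradiction. □

Take the edges $x_1,\dots,x_n$ as the columns of the basis matrix $B$ of [7]. There are finitely many possible outputs $u$, and each $-u$ can be approximated in direction, as closely as we wish, by a lattice vector $Bz$. The core patterns $[\,I\ \ z\,]$ then satisfy the steep descent estimate [7, Proposition 3.3], on which the remainder of the convergence proof there rests. An iteration costs at most $n+k+1$ new objective values.

## 3. Optimality analysis

Our main results say that the procedures of §2 are essentially the best possible.

**THEOREM 3.1.** *For every $n\ge1$,*
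$$\tfrac12\ln n-\tfrac32\le c(n,0)^{-2}\le\tfrac12\ln n+1.$$

**THEOREM 3.2.** *There are absolute constants $c_1,c_2>0$ such that for all $n\ge2$ and $k\ge0$,*
$$c_1\min\Big\{1,\sqrt{\tfrac{k+1}{\ln n}}\Big\}\le c(n,k)\le c_2\min\Big\{1,\sqrt{\tfrac{k+1}{\ln n}}\Big\}.$$
*The left-hand bound is attained with at most two batches of points.*

**COROLLARY 3.3.** *For fixed $c\in(0,1)$, the least number of points in a ranking procedure with cosine $c$ is $n+\Theta(\log n)$ as $n\to\infty$.*

The outline of the analysis is as follows.

1. By Proposition 2.1, if $g$ is a sum of vectors $h_a$ whose values are nondecreasing functions of its own, then $c\sum\|h_a\|\le\|g\|$. We construct $g$ so that the pieces have large total length. In §3.1 we show how to place one new value so as to lengthen them.
2. When $k=0$, each point opens a new dimension, in which $g$ can be chosen freely. Repeating the first step gives Theorem 3.1.
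3. When $k>0$, we show that at most steps $g$ can still be moved almost freely, with an effect on the pieces that we can control.
4. The $k$ linear dependencies among the points force us to merge pieces, but only $k+1$ at a time. This costs a factor $\sqrt{k+1}$.

### 3.1. Placing one value

**LEMMA 3.4.** *Let $m\in\mathbf R$, $s>0$, and $0<\eta\le1$. Let $\rho\ge0$ and $b$ be step functions such that $\rho(y)$ and $[y<m]-b(y)$ vanish outside a bounded set. Put*
$$L=\int\rho(y)\,dy,\qquad L(\xi)=\int\Big(\rho(y)^2+s^{-2}\big([y<m+s\xi]-b(y)\big)^2\Big)^{1/2}dy.$$
*Then there is a $\xi\in[-1,1]$ with*
$$2L(\xi)-\xi^2\ge(2-\eta)L+\eta\big(\tfrac12\ln(1/\eta)-1\big).$$

*Proof.* For $q\in[0,1]$ write $w=q(1-q)$ and $G(q)=w\sqrt{\eta/(w+\eta)}$. This is an increasing concave function of $w$, and so a concave function of $q$. It vanishes at $0$ and $1$, and
$$G'(q)=\frac{\sqrt\eta\,(1-2q)(w+2\eta)}{2(w+\eta)^{3/2}}$$
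decreases from $1$ to $-1$. Let $\xi$ be the value of $G'$ at a uniformly distributed point of $[0,1]$, so that $\mathbf E\xi=0$. We prove the inequality in expectation.

Fix $y$ and let $q=q(y)$ be the probability that $y<m+s\xi$. If $0<q<1$, set
$$\alpha=\frac{G(q)}w\big([y<m+s\xi]-q\big).$$
Then
$$\mathbf E\alpha=0,\qquad\mathbf E\big(\alpha\,[y<m+s\xi]\big)=G(q),\qquad\mathbf E\alpha^2=\frac{\eta w}{w+\eta},\qquad\alpha^2\le\frac\eta{w+\eta}.$$
Since $2-2\sqrt{1-x}\le x(1+x)$ on $[0,1]$,
$$2-2\,\mathbf E\sqrt{1-\alpha^2}\le\frac{\eta w(w+2\eta)}{(w+\eta)^2}\le\eta.$$
By the Cauchy–Schwarz inequality, the integrand of $L(\xi)$ is at least
$$\sqrt{1-\alpha^2}\,\rho(y)+\alpha\big([y<m+s\xi]-b(y)\big)/s.$$
Its expectation is therefore at least $(1-\eta/2)\rho(y)+G(q(y))/s$. This bound is also valid when $q(y)\in\{0,1\}$.

Write $y=m+sz$. Because $G'$ is decreasing and $\mathbf E\xi=0$,
$$G(q(y))=\mathbf E\big(\xi\,[z<\xi]\big)=\mathbf E\big(\xi\,([z<\xi]-[z<0])\big).$$
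The integral of this expression over $z$ is $\mathbf E\xi^2$. Hence $\mathbf E(2L(\xi)-\xi^2)\ge(2-\eta)L+\mathbf E\xi^2$.

Finally, $(1-2q)^2=1-4w$ and $w+\eta\le(q+\eta)(1-q+\eta)$, so
$$\frac{\mathbf E\xi^2}\eta\ge\int_0^1\Big(\frac{1+4\eta}{4(w+\eta)}-1\Big)dq\ge\frac{1+4\eta}{2(1+2\eta)}\ln\Big(1+\frac1\eta\Big)-1\ge\tfrac12\ln\frac1\eta-1.\qquad\square$$

### 3.2. The case of $n+1$ points

**PROPOSITION 3.5.** *A procedure with $n+1$ points and cosine $c>0$ satisfies $c^{-2}\ge\frac12\ln n-\frac32$.*

*Proof.* By Proposition 2.1, the points $x_1,\dots,x_n$ are linearly independent in every run. Suppose that the run on $g$ begins with $x_1,\dots,x_t$ and that $g\ne0$ lies in their span $V_t$. For $y\in\mathbf R$, define $r(y)\in V_t$ by
$$r(y)^Tx_a=[y<g^Tx_a]-[y<0],\qquad a\le t.$$
Then $\int r(y)\,dy=g$. Let $L=\int\|r(y)\|\,dy$ and $S_t=L^2/\|g\|^2$. When $t=n$, Proposition 2.1 gives $r(y)^Tu\ge c\|r(y)\|$. Integrating, we obtain $c^{-2}\ge S_n$.

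Begin with $g=x_1$, for which $S_1=1$. To pass from $t$ to $t+1$, first multiply $g$ by the positive number that makes $L=\|g\|^2=S_t$. This changes neither the run nor $S_t$. Write $x_{t+1}=p+se$, where $p\in V_t$, $s>0$, and $e$ is a unit vector orthogonal to $V_t$.

Replacing $g$ by $g+\xi e$ leaves the earlier values unchanged and gives $x_{t+1}$ the value $m+s\xi$, where $m=g^Tp$. The vector $r(y)$ becomes
$$r(y)+s^{-1}\big([y<m+s\xi]-b(y)\big)e,\qquad b(y)=[y<0]+r(y)^Tp.$$
Choose $\xi$ by Lemma 3.4, with $\rho=\|r\|$ and $\eta=1/(t+1)$. Since $A^2/B\ge2A-B$ for $B>0$,
$$S_{t+1}\ge2L(\xi)-\|g\|^2-\xi^2\ge\frac{tS_t+\frac12\ln(t+1)-1}{t+1}.$$
It follows that $nS_n\ge\frac12\ln n!-n\ge\frac12n\ln n-\frac32n$. □

### 3.3. The case of additional points

When $k>0$ the preceding argument breaks down. The vectors $r(y)$ need not exist, and combinations of them that respect the linear dependencies may be short because of cancellation. We therefore move $g$ only at steps where cancellation can be ruled out.

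**PROPOSITION 3.6.** *There is an $n_0$ such that $c(n,k)\le5\sqrt{(k+1)/\ln n}$ for all $n\ge n_0$ and $k\ge0$.*

The proof occupies §§3.3.1–3.3.3. Fix a procedure with cosine $c$. We may assume that
$$k+1\le\ln n\qquad\text{and}\qquad c\ge1/\ln n,$$
since otherwise there is nothing to prove. We take $n$ to be large. All asymptotic estimates are uniform in $k$ and in the procedure. Set
$$T=n+k,\qquad\gamma=n^{-2/5},\qquad\eta=n^{-1/4},\qquad L_*=\tfrac18\ln n-2.$$

#### 3.3.1. Construction of the objective

We assign a real *label* $y_t$ to each $x_t$, beginning with $y_0=0$, and report the order of the labels to the procedure. Let $\mathcal N_t$ be the linear space of pairs $(h,\varphi)$, with $h\in\mathbf R^n$ and $\varphi:\mathbf R\to\mathbf R$ Lipschitz, such that
$$h^Tx_a=\varphi(y_a)\qquad\text{for }0\le a<t.$$
We maintain a pair $(g,\theta)\in\mathcal N_t$ with $\operatorname{Lip}(\theta-\mathrm{id})\le\frac12$, starting from $(0,\mathrm{id})$. Since $\theta$ is strictly increasing, all the reported rankings are correct for the current $g$.

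When $x_t$ is proposed, let
$$m_t=\theta^{-1}(g^Tx_t),\qquad\ell_t(h,\varphi)=h^Tx_t-\varphi(m_t).$$
Call step $t$ *regular* if there is a pair $(v,\psi)\in\mathcal N_t$ with $\|v\|\le1$, $\operatorname{Lip}\psi\le\gamma$, and $s:=\ell_t(v,\psi)>0$, such that
$$\big|\ell_t(h,\varphi)/s-v^Th\big|\le\gamma\,(\|h\|+\operatorname{Lip}\varphi)\qquad\text{for all }(h,\varphi)\in\mathcal N_t.\tag{1}$$

Certain regular steps will be *moves*. At every other step we set $y_t=m_t$ and leave $(g,\theta)$ unchanged. The $j$th move occurs at a time $t_j$, uses data $v_j,\psi_j,s_j$ satisfying (1), and assigns the label $y_{t_j}=m_{t_j}+s_j\xi_j$. Let $I_j$ be the interval between $m_{t_j}$ and $y_{t_j}$. Summing over the moves made so far, put
$$\rho(y)=\Big(\sum_js_j^{-2}[y\in I_j]\Big)^{1/2},\qquad L=\int\rho(y)\,dy,\qquad\Xi=\sum_j\xi_j^2.$$
A regular step is a move exactly when the current $L$ is less than $L_*$. We then choose $\xi_j$ by Lemma 3.4, with $m=m_{t_j}$ and $b(y)=[y<m]$.

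Since $\frac12\ln(1/\eta)-1=L_*+1$, each move increases $2L-\Xi$ by at least $\eta$. It increases $L$ by at most $|\xi_j|\le1$. Thus, with $M$ the number of moves, we always have
$$\Xi\le2L\le2(L_*+1),\qquad M\le2(L_*+1)/\eta\le n^{1/4}\ln n.\tag{2}$$
In particular, $\gamma M^{3/2}=o(1)$.

At a move we add $\xi_j'(v_j,\psi_j)$ to $(g,\theta)$. Writing $y=y_{t_j}$ and $m=m_{t_j}$, we take
$$\xi_j'=\frac{\theta(y)-\theta(m)}{s_j-\psi_j(y)+\psi_j(m)},$$
which puts the new pair in $\mathcal N_{t_j+1}$. By induction, $\operatorname{Lip}(\theta-\mathrm{id})\le2\gamma M=o(1)$ and $|\xi_j'|\le(1+o(1))|\xi_j|\le2$. So the construction is well defined.

For any $(h,\varphi)\in\mathcal N_{t_j+1}$, inequality (1) reads
$$\Big|\frac{\varphi(y_{t_j})-\varphi(m_{t_j})}{s_j}-v_j^Th\Big|\le\gamma\,(\|h\|+\operatorname{Lip}\varphi).\tag{3}$$
Applying this to $(v_i,\psi_i)$ with $i>j$ gives $|v_j^Tv_i|\le3\gamma$. The Gram matrix of the $v_j$ therefore has norm at most $1+3\gamma M$. Since $g=\sum\xi_j'v_j$, it follows that
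$$\sum_j(v_j^Th)^2\le(1+o(1))\|h\|^2\ \text{ for all }h,\qquad\|g\|^2\le(1+o(1))\,\Xi\le\ln n.\tag{4}$$
From now on $g,\theta,\rho,L,\Xi$, and $M$ denote the final values, and $u$ is the output of the procedure.

#### 3.3.2. Most steps are regular

The distinct labels bound $d\le T$ consecutive intervals. For $\sigma\in\mathbf R^d$, let $\varphi_\sigma$ be the continuous function that vanishes at $0$, has slope $\sigma_i$ on the $i$th interval, and has slope zero elsewhere. Define matrices $X$ and $Y$ by
$$(Xh)_t=h^Tx_t,\qquad(Y\sigma)_t=\varphi_\sigma(y_t),\qquad1\le t\le T.$$
By Proposition 2.1, $X$ has rank $n$. Put $R=4\|g\|/c$.

The next lemma uses an Auerbach basis, in the manner familiar from $\ell_p$ regression [3].

**LEMMA 3.7.** *There are a subspace $E\subset\mathbf R^d$ of codimension at most $k+1$, a matrix $V$ with $Y\sigma=XV\sigma$ for $\sigma\in E$, and weights $\mu_i\ge1/T$ such that*
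$$\sum_i\mu_i\le k+2,\qquad\sum_i\|Ve_i\|^2/\mu_i\le(k+1)R^2.$$

*Proof.* Let $E$ consist of those $\sigma$ for which $Y\sigma=Xh$ with $h^Tu=0$. Its codimension $\kappa$ is at most $k+1$, and $h=h(\sigma)$ is linear on $E$. If $\sigma\in E$ and $\sigma\ge-\mathbf 1$, then $2\theta+\varphi_\sigma$ is nondecreasing. Proposition 2.1 gives $c\|2g+h(\sigma)\|\le2g^Tu$, and hence
$$\|h(\sigma)\|\le R.\tag{5}$$

Auerbach's lemma [15] states that a finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one. Apply it to $\mathbf R^d/E$, with the quotient of the maximum norm. We obtain vectors $\sigma^1,\dots,\sigma^\kappa$ with $\|\sigma^l\|_\infty=1$ and biorthogonal vectors $f^1,\dots,f^\kappa\in E^\perp$ with $\|f^l\|_1=1$. Then $P=I-\sum_l\sigma^l(f^l)^T$ is a projection onto $E$.

Let $V\sigma=h(P\sigma)$ and $\omega_i=\sum_l|f_i^l|$, so that $\sum_i\omega_i=\kappa$. Since $Pe_i\ge-\omega_i\mathbf 1$, applying (5) to positive multiples of $Pe_i$ gives $\|Ve_i\|\le R\omega_i$. Take $\mu_i=\omega_i+1/T$. □

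We now count the irregular steps by a telescoping determinant, a device familiar from online regression [2, Chapter 11].

**LEMMA 3.8.** *All but $O(n^{4/5}\ln^5n)$ steps are regular.*

*Proof.* Equip $\mathbf R^n\times\mathbf R^d$ with the Hilbert norms
$$\|(h,\sigma)\|_{(\lambda)}^2=\|h\|^2+\lambda^2\sum_i\mu_i\sigma_i^2,\qquad1\le\lambda\le n,$$
and let $a_t(h,\sigma)=h^Tx_t-\varphi_\sigma(y_t)$. Since $X$ has rank $n$, at most $k$ of these functionals depend linearly on their predecessors. Discard those indices, together with the corresponding rows of $X$ and $Y$.

For each remaining $t$, let $Z_t$ be the common kernel of the preceding functionals. Let $q_t(\lambda)>0$ be the norm of $a_t$ on $Z_t$ with respect to $\|\cdot\|_{(\lambda)}$. It is nonincreasing in $\lambda$. Obtain $\hat Y$ and $\hat V$ by dividing the $i$th columns of $Y$ and $V$ by $\sqrt{\mu_i}$. The Gram matrix of the functionals is $\Gamma_\lambda=XX^T+\lambda^{-2}\hat Y\hat Y^T$, so Gram–Schmidt orthogonalization gives
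$$\prod_tq_t(\lambda)^2=\det\Gamma_\lambda.$$
Moreover,
$$-\frac{d\ln\det\Gamma_\lambda}{d\ln\lambda}=2\operatorname{tr}A_\lambda,\qquad A_\lambda=\lambda^{-2}\hat Y^T\Gamma_\lambda^{-1}\hat Y.$$

The eigenvalues of both $A_\lambda$ and $X^T\Gamma_\lambda^{-1}X$ lie in $[0,1]$. By Lemma 3.7, $\hat Yw=X\hat Vw$ on a subspace of codimension at most $k+1$. On that subspace, $w^TA_\lambda w\le\lambda^{-2}\|\hat Vw\|^2$. Thus $\operatorname{tr}A_\lambda\le k+1+\lambda^{-2}\|\hat V\|_F^2$. Integrating, and noting that $R^2\le16\ln^3n$ by (4), we obtain
$$\sum_t\ln\frac{q_t(1)^2}{q_t(n)^2}\le(k+1)(2\ln n+R^2)=O(\ln^4n).$$
The terms are nonnegative. With $\delta=\gamma/(2\sqrt{k+2})$, all but $O(\delta^{-2}\ln^4n)=O(n^{4/5}\ln^5n)$ of the indices therefore satisfy
$$q_t(1)^2\le(1+2\delta^2)\,q_t(n)^2.\tag{6}$$

We claim that (6) makes step $t$ regular. Moves are regular by definition, so we may assume that $y_t=m_t$. Let $s=q_t(n)$, and choose $z=(v,\sigma^*)\in Z_t$ with $\|z\|_{(n)}=1$ and $a_t(z)=s$. Put $\psi=\varphi_{\sigma^*}$. Then $(v,\psi)\in\mathcal N_t$, $\|v\|\le1$, $\ell_t(v,\psi)=s$, and $\operatorname{Lip}\psi\le\sqrt T/n\le\gamma$.

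Let $z'\in Z_t$ represent $a_t/s$ in the inner product for $\lambda=1$. We have $\langle z',z\rangle_{(1)}=1$ and $\|z\|_{(1)}\le1$, while (6) gives $\|z'\|_{(1)}^2\le1+2\delta^2$. Hence $\|z'-z\|_{(1)}\le\sqrt2\,\delta$. Also $\|z-(v,0)\|_{(1)}\le1/n$. For $(h,\sigma)\in Z_t$ it follows that
$$|a_t(h,\sigma)/s-v^Th|\le(\sqrt2\,\delta+1/n)\sqrt{k+2}\,(\|h\|+\|\sigma\|_\infty)\le\gamma\,(\|h\|+\|\sigma\|_\infty).$$

Given $(h,\varphi)\in\mathcal N_t$, choose $\sigma$ so that $\varphi_\sigma$ agrees with $\varphi$ at all the labels. Then $\|\sigma\|_\infty\le\operatorname{Lip}\varphi$ and $(h,\sigma)\in Z_t$. Since $y_t=m_t$, we also have $a_t(h,\sigma)=\ell_t(h,\varphi)$. This proves (1). □

There are thus more regular steps than the number of moves permitted by (2). Some regular step was not a move, and so
$$L\ge L_*.\tag{7}$$

#### 3.3.3. Splitting the gradient

The endpoints of the $I_j$ divide $\mathbf R$ into intervals $C_1,\dots,C_J$, with $J\le2M+1$. Put
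$$\theta_i(y)=\int_0^y\theta'(z)\,[z\in C_i]\,dz.$$
These functions are nondecreasing, and their sum is $\theta$.

Call $\beta\in\mathbf R^J$ *realizable* if $(h,\sum_i\beta_i\theta_i)\in\mathcal N_{T+1}$ for some $h$. Since the $T=n+k$ points $x_1,\dots,x_T$ span $\mathbf R^n$, realizability amounts to at most $k$ linear equations, and $h$ depends linearly on $\beta$.

The realizable $\beta\ge0$ with $\sum\beta_i=J$ form a polytope containing $\mathbf 1$. It is cut out of the orthant by at most $k+1$ equations, so its vertices have at most $k+1$ nonzero entries. By Carathéodory's theorem we can write $\mathbf 1=\sum_a\beta^a$, with at most $J$ terms, where each $\beta^a$ is nonnegative, realizable, and has at most $k+1$ nonzero entries.

Let $(h_a,\varphi_a)$ be the corresponding pairs. Each $\varphi_a$ is nondecreasing with $\operatorname{Lip}\varphi_a\le2$, and $\sum_ah_a=g$. By Proposition 2.1,
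$$c\sum_a\|h_a\|\le g^Tu\le\|g\|.\tag{8}$$

Define $\zeta(\varphi)\in\mathbf R^M$ by $\zeta_j(\varphi)=s_j^{-1}\int_{I_j}\varphi'$. Apart from endpoints, each $C_i$ is contained in or disjoint from each $I_j$. Since $\theta'\ge1-o(1)$, we have $\|\zeta(\theta_i)\|\ge(1-o(1))\int_{C_i}\rho$.

The vectors $\zeta(\theta_i)$ are nonnegative, so they cannot cancel:
$$\|\zeta(\varphi_a)\|\ge\Big(\sum_i(\beta_i^a)^2\|\zeta(\theta_i)\|^2\Big)^{1/2}\ge\frac1{\sqrt{k+1}}\sum_i\beta_i^a\|\zeta(\theta_i)\|.$$
On the other hand, (3) and (4) give
$$\|\zeta(\varphi_a)\|\le(1+o(1))\|h_a\|+2\gamma\sqrt M.$$
Now sum over $a$. The additive errors total $O(\gamma M^{3/2})=o(1)$, whereas $L/\sqrt{k+1}\to\infty$ by (7). Hence
$$\sum_a\|h_a\|\ge(1-o(1))\,L/\sqrt{k+1}.$$
By (2) and (4), $\|g\|\le(1+o(1))\sqrt{2L}$. Substituting in (8) and using (7), we arrive at
$$c\le(1+o(1))\sqrt{\frac{2(k+1)}{L_*}}=(4+o(1))\sqrt{\frac{k+1}{\ln n}}.$$
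This proves Proposition 3.6. □

### 3.4. The proofs of Theorem 3.1, Theorem 3.2, and Corollary 3.3

Theorem 3.1 combines Propositions 2.2 and 3.5.

The left-hand bound in Theorem 3.2 follows from Proposition 2.2 when $k=0$ and from Proposition 2.3 when $k\ge1$. The right-hand bound follows from Proposition 3.6 and the inequality $c(n,k)\le1$, after we enlarge $c_2$ to cover $n<n_0$.

For Corollary 3.3, Proposition 2.1 rules out fewer than $n+1$ points, and Proposition 3.6 forces $k+1\ge(c^2/25)\ln n$ for large $n$. Proposition 2.4 supplies the matching procedure. □

## 4. Concluding remarks

For the purpose of guaranteeing a steep direction, very little sequentiality is useful. One batch is asymptotically optimal among procedures with $n+1$ points, and two batches are optimal up to a constant factor for every larger number of points.

These results concern a single deterministic search for a direction, in the worst case and with exact rankings. They do not bound the total cost of a minimization, in which information may be carried from one iteration to the next.

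Two finer questions remain. Theorem 3.1 determines $c(n,0)^{-2}$ to within $5/2$, but does not say whether the regular simplex is exactly optimal in every dimension. For fixed $k\ge1$, we do not know whether $c(n,k)^2\ln n$ has a limit, or what that limit would be.
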